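# ASYMPTOTIC NORMALITY OF NEAREST NEIGHBOR REGRESSION ESTIMATES WITHOUT SMOOTHNESS: DIMENSION, METRIC AND WEIGHTS

Claude

*Autonomous unpublished manuscript*

Let $(X,Y)$ be a random vector in $\mathbb R^d\times\mathbb R$ with $\mathbb E(Y^2)<\infty$. We study the ordinary $k$-N.N. regression estimate at almost every point, with a deterministic centering, for regular sequences such as $k=\lfloor n^\beta\rfloor$, $0<\beta<1$. No continuity is assumed. For a bounded design density and the Euclidean distance, the estimate is asymptotically normal with the classical variance if $d\ge3$. If $d=2$, it is asymptotically normal where the conditional variance is positive, but its variance has an extra term which may be unbounded. If $d=1$, and for the maximum norm in every dimension, it need not be asymptotically normal under any norming. The threshold comes from the spherical maximal theorem, and we determine it for densities in $L^q$ and responses with $p$ moments. For monotone weights on $o(n)$ neighbors, we give a necessary and sufficient condition for the classical normal limit to hold at all Lebesgue points of all distributions with $\mathbb E(Y^2)<\infty$.

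AMS 2020 *subject classifications*. Primary 62G08, 62G20; secondary 60F05, 42B25.

*Key words and phrases*. Nearest neighbor estimates, universal asymptotic normality, spherical means, differentiation of integrals.

## Introduction and main results

Suppose that $X$ has distribution $\mu$ on $\mathbb R^d$ and that $\mathbb E(Y^2)<\infty$. Write $m(x)=\mathbb E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. Given $n$ independent copies of $(X,Y)$ and a point $x$, let $(X_{(i)},Y_{(i)})$ be the observations arranged by increasing $\|X_i-x\|$. Ties are broken by independent uniform variables $V_i$. The $k$-nearest neighbor (N.N.) estimate of $m(x)$ is

$$m_n(x)=k^{-1}\sum_{i=1}^kY_{(i)},\qquad k=k_n .$$

Its consistency requires no regularity. Stone (1977) proved this in the mean, and gave necessary and sufficient conditions for general weights. Devroye (1981, 1982) treated convergence at $\mu$-almost all $x$. For metric spaces see Györfi, Pestov, Walk and Weiss (2026).

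Limit distributions, on the other hand, are usually derived for smooth models; see Royall (1966), Mack (1981) and Biau and Devroye (2015, Chapter 14). The same is true of the work on subsampled estimates by Khosravi, Lewis and Syrgkanis (2019) and Demirkaya et al. (2024). Portier (2021) assumes continuity of the density and the conditional covariance, and centers at the conditional mean given the $X$-sample. Kernel estimates with singular designs are studied by Schafgans and Zinde-Walsh (2026).

The exception, and our starting point, is Stute (1984). For $d=1$ he weighted $Y_i$ by $K((F_n(x)-F_n(X_i))/a_n)$, where $F_n$ is the empirical d.f., $K$ is twice continuously differentiable with bounded support, and $na_n^3\to\infty$. He obtained a normal limit at $\mu$-almost all $x$, around a deterministic smoothed version of $m$. Apart from $\mathbb E(Y^2)<\infty$, he assumed only that $\mu$ has no atoms. The equal weights of the ordinary estimate are excluded by his condition on $K$.

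This leaves two questions. Does the central limit theorem for $m_n$ itself hold without smoothness? And for which weights is asymptotic normality universal, in the way consistency is?

We begin with the first. Let $X$ have a density $f$, and let $\bar m_n(x)$ be the mean of $Y$ given that $X$ lies in the ball around $x$ with $\mu$-mass $k/n$. The analogue of Stute's conclusion is

$$k^{1/2}[m_n(x)-\bar m_n(x)]\to N(0,\sigma^2(x))\quad\text{in distribution.}\tag{1}$$

In Theorems 1–3 and the Corollary we assume that, for large $n$,

$$k_n=\lfloor\kappa_n\rfloor,\quad\text{where }\kappa_n\uparrow\infty\text{ and }\kappa_n/n^\beta\text{ is nonincreasing for some }\beta<1.\tag{2}$$

**THEOREM 1.** *Let the norm be Euclidean, $2\le p<\infty$ and $1<q\le\infty$. Then (1) holds at $\mu$-almost all $x$, for every distribution with $\mathbb E|Y|^p<\infty$ and $f\in L^q$, if and only if*

$$d\,(1-1/p)(1-1/q)>1.\tag{3}$$

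*If $d\ge2$ and (3) fails, there is such a distribution for which, at $\mu$-almost all $x$, no centering constants make $k^{1/2}m_n(x)$ tight.*

For a bounded density and a finite variance, (3) reads $d\ge3$. The plane is then the critical case. Normality survives there, but the variance formula does not. Consider the shell between the balls around $x$ with masses $k/n$ and $(k+k^{1/2})/n$, and let $c_n(x)$ be the mean of $Y-m(x)$ given that $X$ lies in this shell.

**THEOREM 2.** *Let $d=2$, let the norm be Euclidean, and let $f$ be bounded. For $\mu$-almost all $x$ with $\sigma^2(x)>0$,*

$$\frac{k^{1/2}[m_n(x)-\bar m_n(x)]}{[\sigma^2(x)+c_n^2(x)]^{1/2}}\to N(0,1)\quad\text{in distribution.}\tag{4}$$

*If $\mathbb E|Y|^p<\infty$ for some $p>2$, then $c_n(x)\to0$ for $\mu$-almost all $x$. With $\mathbb E(Y^2)<\infty$ alone it can happen, for $X$ uniform on a square, that $\limsup c_n(x)=\infty$ for $\mu$-almost all $x$.*

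The extra term can be estimated from the first neighbors that were left out. With $\ell=\lfloor k^{1/2}\rfloor$, put

$$\hat\sigma_n^2=k^{-1}\sum_{i=1}^k[Y_{(i)}-m_n(x)]^2,\qquad \hat c_n=\ell^{-1}\sum_{i=k+1}^{k+\ell}Y_{(i)}-m_n(x).$$

**COROLLARY.** *Let $d\ge2$, let the norm be Euclidean, and let $f$ be bounded. For $\mu$-almost all $x$ with $\sigma^2(x)>0$,*

$$k^{1/2}[m_n(x)-\bar m_n(x)]\big/(\hat\sigma_n^2+\hat c_n^2)^{1/2}\to N(0,1)\quad\text{in distribution.}$$

On the line, and in any dimension when the balls are cubes, normality itself may be lost.

**THEOREM 3.** *Let $X$ be uniform on $(0,1)^d$, $d\ge1$, and use the maximum norm.*

(i) *There is $m\in L^2(\mu)$ with the following property. If $Y=m(X)+\xi$, with $\xi$ standard normal and independent of $X$, then for $\mu$-almost all $x$ the subsequential limit laws of $k^{1/2}[m_n(x)-\bar m_n(x)]$ are exactly the convolutions $N(0,1)*\nu$, where $\nu$ ranges over all probability distributions on $\mathbb R$.*

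(ii) *There is a $\{0,1\}$-valued $Y$ such that, for $\mu$-almost all $x$, no centering and scaling constants make $m_n(x)$ converge in distribution to $N(0,1)$.*

These results have a common source. The radius of the $k$-N.N. ball fluctuates by a relative amount of order $k^{-1/2}$. The estimate therefore responds to the mean of $m$ over a thin shell, which the differentiation theorem for balls does not control. What is needed is differentiation along spheres, and this depends on curvature and dimension (Stein, 1976; Bourgain, 1986). A related boundary effect occurs for the trimmed mean at exceptional trimming proportions (Stigler, 1973). Here a single distribution produces it at almost every point.

We turn to the second question. Now $\mu$ and the norm are arbitrary, and (2) is replaced by $k_n/n\to0$. Consider

$$m_n^v(x)=\sum_{i=1}^kv_iY_{(i)},\qquad v_1\ge\cdots\ge v_k\ge0,\qquad\sum v_i=1,$$

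where $v_i=v_{ni}$, and $v_i=0$ for $i>k$. Put

$$s_n^2=\sum_iv_i^2,\qquad\Delta_j=v_{j^2}-v_{(j+1)^2},\qquad D_n^2=\sum_{j\ge1}j^3\Delta_j^2 .$$

Let $\varepsilon=Y-m(X)$ and $\sigma_b^2(y)=\mathbb E(\varepsilon^21_{\{|\varepsilon|>b\}}\mid X=y)$. Write $M_r$ for the $\mu$-mean over the closed ball $B(x,r)$. We call a point $x$ in the support of $\mu$ a *Lebesgue point* if, as $r\to0$,

$$M_r(m-m(x))^2\to0,\qquad M_r|\sigma^2-\sigma^2(x)|\to0,\qquad\lim_{b\to\infty}\limsup_{r\to0}M_r\sigma_b^2=0 .$$

By Besicovitch's differentiation theorem, which holds for every norm (Federer, 1969, Sections 2.8–2.9), $\mu$-almost all $x$ are Lebesgue points.

**THEOREM 4.** (i) *Assume that*

$$v_{n1}=o(s_n)\quad\text{and}\quad D_n=O(s_n).\tag{5}$$

*Then, for every distribution with $\mathbb E(Y^2)<\infty$ and at every Lebesgue point,*

$$s_n^{-1}[m_n^v(x)-\mathbb Em_n^v(x)]\to N(0,\sigma^2(x))\quad\text{in distribution.}\tag{6}$$

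(ii) *Conversely, if (6) holds at all Lebesgue points of all such distributions, possibly with other centering constants, then (5) holds.*

(iii) *Assume that, for some $\eta>0$,*

$$\sum_{j^2\le\eta k}j^3\Delta_j^2=O(s_n^2).\tag{7}$$

*Then* (ii) *remains true with "all Lebesgue points" replaced by "$\mu$-almost all points".*

For example, let $k\to\infty$ and $v_i\propto K(i/k)$, with $K$ nonincreasing, $K(0)>0$ and $K(1)=0$. Then (5) holds if $K$ is absolutely continuous with $K'\in L^2$, however slowly $k$ grows. Condition (7) holds as soon as $K$ is Lipschitz near zero. Thus $K(u)=(1-u)^\gamma$ gives (6) almost everywhere for all distributions exactly when $\gamma>\frac12$. If equal weights are tapered linearly over the last $l$ neighbors, then $D_n^2/s_n^2$ is of order $k/\max(l,k^{1/2})$. So a fixed fraction of the neighbors has to be tapered.

## Lemmas and proofs

Throughout, $n$ is large, and $c,C$ are positive constants which may change from line to line. Fix a Lebesgue point $x$. Put $F(r)=\mu(B(x,r))$, $R=\|X-x\|$ and

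$$U=F(R-)+V[F(R)-F(R-)].$$

Then $U$ is uniform on $(0,1)$, and with probability one the neighbors are ordered by their $U$-values. The mean of a function of $X$ given $U\le t$ is a convex combination of its means over an open and a closed ball, whose radius tends to zero with $t$. Hence the relations defining a Lebesgue point also hold for the means given $U\le t$, as $t\to0$. In particular,

$$g(u)=\mathbb E(m(X)\mid U=u)-m(x)\quad\text{satisfies}\quad t^{-1}\int_0^tg^2(u)\,du\to0 .\tag{8}$$

**LEMMA 1.** *Let $\varphi\ge0$ be a function of $(X,V)$ for which $\Phi(t)=\mathbb E(\varphi\mid U\le t)$ is bounded, and let $\varphi_{(i)}$ be its value at the $i$th neighbor. Then $s_n^{-2}\,\mathbb E\sum v_i^2\varphi_{(i)}$ is at most $\sup\Phi$, and its upper limit is at most $\limsup_{t\to0}\Phi(t)$.*

PROOF. Given $U_{(j+1)}=t$, the first $j$ neighbors form, up to order, an independent sample conditioned on $U\le t$. Summation by parts gives

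$$\mathbb E\sum_iv_i^2\varphi_{(i)}=\sum_{j\le k}j(v_j^2-v_{j+1}^2)\,\mathbb E\Phi(U_{(j+1)}).$$

The coefficients are nonnegative with sum $s_n^2$, and $U_{(k+1)}\to0$ in probability. □

Let $\mathscr F$ be the $\sigma$-field generated by the $(X_i,V_i)$, and define

$$N_n=s_n^{-1}\sum v_i\varepsilon_{(i)},\qquad T_n(g)=\sum v_i\,g(U_{(i)}).$$

**LEMMA 2.** *We have $m_n^v(x)-m(x)=s_nN_n+T_n(g)+R_n$, where $\mathbb EN_n=\mathbb ER_n=0$ and $\mathbb ER_n^2=o(s_n^2)$. If $v_{n1}=o(s_n)$, then for all $\mathscr F$-measurable $W_n$ and real $t$,*

$$\mathbb Ee^{it(N_n+W_n)}=e^{-t^2\sigma^2(x)/2}\,\mathbb Ee^{itW_n}+o(1).\tag{9}$$

PROOF. Given the $U_i$, the terms of $R_n=\sum v_i[m(X_{(i)})-m(x)-g(U_{(i)})]$ are independent and centered. So $\mathbb ER_n^2\le\mathbb E\sum v_i^2[m(X_{(i)})-m(x)]^2=o(s_n^2)$ by Lemma 1.

Given $\mathscr F$, the $\varepsilon_{(i)}$ are independent and centered. By Lemma 1 the conditional variance of $N_n$ tends to $\sigma^2(x)$ in the mean. For each $b$, the conditional Lindeberg sum is eventually at most $s_n^{-2}\sum v_i^2\sigma_b^2(X_{(i)})$. Letting $b\to\infty$ in Lemma 1, we see that the Lindeberg sum tends to zero in the mean. Lindeberg's theorem, applied along almost surely convergent subsequences, gives $\mathbb E(e^{itN_n}\mid\mathscr F)\to e^{-t^2\sigma^2(x)/2}$ in probability. This implies (9). □

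We now take equal weights and assume (2). Write $a=a_n=k/n$ and

$$Z_n=k^{1/2}(U_{(k+1)}/a-1),\qquad\Psi_n(z)=\int_0^zg\big(a(1+\zeta k^{-1/2})\big)\,d\zeta .$$

Note that $c_n(x)=\Psi_n(1)$.

**LEMMA 3.** *We have*

$$k^{1/2}[m_n(x)-\bar m_n(x)]=N_n+\Psi_n(Z_n)+o_{\mathbb P}(1),\tag{10}$$

*and $(N_n,Z_n)\to(N,Z)$ in distribution, where $N\sim N(0,\sigma^2(x))$ and $Z\sim N(0,1)$ are independent.*

PROOF. Let $G(t)=\int_0^tg$, so that $\bar m_n(x)=m(x)+G(a)/a$. Given $U_{(k+1)}=t$, the variable $T_n(g)$ has mean $G(t)/t$. Its variance is at most $(kt)^{-1}\int_0^tg^2$, which is $o_{\mathbb P}(1/k)$ by (8). Moreover,

$$k^{1/2}[G(t)/t-G(a)/a]=\Psi_n(Z_n)-Z_nG(t)/t .$$

The intermediate order statistic satisfies $Z_n\to N(0,1)$, and $G(t)/t\to0$ as $t\to0$. Both assertions now follow from Lemma 2. □

It remains to study the nonrandom functions $\Psi_n$. By (2), $1\le\kappa_{n'}/\kappa_n\le(n'/n)^\beta$ for $n\le n'$. Consequently, as $n,n'\to\infty$,

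$$\frac{a_{n+1}}{a_n}=1+O(1/k_n),\qquad k_{4n}=O(k_n),\qquad\frac{a_{n'}}{a_n}\to1\ \text{ implies }\ \frac{k_{n'}}{k_n}\to1.\tag{11}$$

Let $S_r\varphi(x)$ be the mean of $\varphi$ over the Euclidean sphere with center $x$ and radius $r$. We use the following consequence of the spherical maximal theorem, due to Stein (1976) for $d\ge3$ and to Bourgain (1986) for $d=2$. If $\varphi$ is a Borel function, locally in $L^\tau$ for some $\tau>d/(d-1)$, then

$$\lim_{r\to0}S_r\varphi(x)=\varphi(x)\quad\text{for Lebesgue almost all }x.\tag{12}$$

The next lemma is a periodic version of Stein's example for the critical exponent.

**LEMMA 4.** *Let $d\ge2$ and $j\ge1$. There are $\delta_j\in(0,1)$ and a $\mathbb Z^d$-periodic function $h_j\ge0$, with norm at most $2^{-j}$ in $L^{d/(d-1)}((0,1)^d)$, such that for every $x$ we have $S_rh_j(x)\ge j$ for all $r$ in some interval of length $\delta_j$ contained in $[1,2+d^{1/2}]$.*

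PROOF. For small $\delta$, let $h$ be the periodization of $|y|^{1-d}1_{\{\delta\le|y|\le1/4\}}$. Its norm is at most $C(\log1/\delta)^{1-1/d}$. Every $x$ has a lattice point $y_0$ at a distance $r_0\in[1,1+d^{1/2}]$. For $r_0\le r\le r_0+\delta$ and $4\delta\le t\le\frac18$, the sphere of radius $r$ around $x$ meets $\{t\le|y-y_0|\le2t\}$ in a set of area at least $ct^{d-1}$. Summing over dyadic $t$ gives $S_rh(x)\ge c\log(1/\delta)$. Take $h_j=jh/(c\log(1/\delta))$ with $\delta=\delta_j$ small enough. □

PROOF OF THEOREM 1. Define $\tau$ by

$$\frac1\tau=\frac1p+\Big(1-\frac1p\Big)\frac1q=1-\Big(1-\frac1p\Big)\Big(1-\frac1q\Big).$$

Then $\tau<q$. For $d\ge2$, condition (3) means $\tau>d/(d-1)$. Polar coordinates show that, where $S_rf(x)>0$, we may take

$$g(F(r))=S_r(mf)(x)/S_rf(x)-m(x).\tag{13}$$

Assume (3). Hölder's inequality gives $mf=(mf^{1/p})f^{1-1/p}\in L^\tau$, and $f$ is locally in $L^\tau$. By (12) and (13), $g(u)\to0$ as $u\to0$ for $\mu$-almost all $x$. Thus $\Psi_n\to0$ uniformly on bounded sets, and (1) follows from Lemma 3.

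Assume that (3) fails. The case $d=1$ is covered by Theorem 3(ii), proved below, so let $d\ge2$. Choose integers $L_j\to\infty$ so large that $a_n\le jL_j^{-d}$ implies $k_n^{1/2}\ge j^2/\delta_j$. On $Q=(0,1)^d$ put

$$H(y)=1+\sum_jh_j(L_jy),\qquad f=cH^\theta,\qquad m=H^{1-\theta},\qquad\theta=\tau/q\in[0,1).$$

Let $Y=m(X)+\xi$, with $\xi$ standard normal and independent of $X$. Since $\tau\le d/(d-1)$, we have $H\in L^\tau(Q)$. Hence $f\in L^q$. Also $\mathbb E|Y|^p<\infty$, because $p(1-\theta)+\theta=\tau$.

Almost every $x\in Q$ is a Lebesgue point with $F(r)=O(r^d)$. Fix such an $x$, and let $j$ be large. By Lemma 4, $S_rH(x)\ge j$ on an interval of radii of length $\delta_j/L_j$ inside $[1/L_j,(2+d^{1/2})/L_j]$. Its image $I$ under $F$ has length at least $c\delta_jL_j^{-d}$, since $f\ge c$, and lies in $(0,CL_j^{-d})$. Jensen's inequality gives $S_r(H^\theta)\le(S_rH)^\theta$. So (13) yields $g\ge j^{1-\theta}-m(x)$ almost everywhere on $I$.

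Let $n=n_j$ be the first index for which $a_n$ does not exceed the midpoint of $I$. By (11) and the choice of $L_j$, the points $a(1+zk^{-1/2})$, $|z|\le j$, are within $O(L_j^{-d}\delta_j/j)$ of this midpoint. They therefore lie in $I$. Thus $\Psi_n$ has slope at least $j^{1-\theta}-m(x)$ on $[-j,j]$. Along $(n_j)$, the probability that $\Psi_n(Z_n)$ falls into an interval of fixed length then tends to zero, uniformly in the position of the interval. By (10), no centering gives tightness. □

In the plane, (12) fails for $\tau=2$. We show that the ball integral $B_r\varphi(x)=\int_{B(x,r)}\varphi(y)\,dy$ is nevertheless almost linear in $r$ across a shell. The bound for a single frequency band is the standard $L^2$ estimate from the theory of spherical means. The gain comes from subtracting the linear part, which makes the bands summable.

**LEMMA 5.** *Let $\varphi\in L^2(\mathbb R^2)$, $w_j=2^{-j}$ and $\rho_j/w_j\to\infty$. For almost all $x$ and every $L\ge1$,*

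$$\sup_{\rho_j/L\le r\le L\rho_j}\ \inf_{\gamma\in\mathbb R}\ \sup_{|z|\le L}|B_{r+zw_j}\varphi(x)-B_r\varphi(x)-\gamma z|=o(\rho_jw_j).$$

PROOF. Fix an integer $L$, on which the constants may depend. For large $j$, all the radii involved lie in $I=[\rho_j/(2L),2L\rho_j]$. Take a radial Schwartz function $\chi$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on the unit disc. Let $\psi_j$ have Fourier transform $\hat\chi(\rho_j\xi)\hat\varphi(\xi)$.

Write $\varphi-\psi_j=\sum_l\varphi_{jl}$, where $\varphi_{jl}$ is the part with frequencies $2^l\le|\xi|<2^{l+1}$. Only frequencies $|\xi|\ge1/\rho_j$ occur. Also $\|\varphi_{jl}\|_2\le e_l$, where $e_l$ is the norm of the corresponding part of $\varphi$, and $\sum e_l^2<\infty$.

The Fourier multiplier of $B_r$ is $2\pi rJ_1(r|\xi|)/|\xi|$, with $r$-derivative $2\pi rJ_0(r|\xi|)$. The Bessel functions and their derivatives are $O(t^{-1/2})$ as $t\to\infty$. So for $r\in I$ and $|\xi|\ge1/\rho_j$, the $\nu$th $r$-derivative of the multiplier is at most $C\rho_j^{1/2}|\xi|^{\nu-3/2}$ in modulus, $0\le\nu\le3$. Combine Plancherel's theorem with the inequality $\sup_I|u|^2\le|I|^{-1}\int_I|u|^2+2\int_I|uu'|$. We obtain

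$$\Big\|\sup_{r\in I}|\partial_r^\nu B_r\varphi_{jl}|\Big\|_2\le C\rho_j2^{l(\nu-1)}e_l,\qquad\nu=0,2 .$$

Apply Taylor's formula to $\psi_j$ and to the bands $l\le j$. The left side in the lemma is then at most

$$Cw_j^2\sup_I|\partial_r^2B_r\psi_j|+Cw_j^2\sum_{l\le j}\sup_I|\partial_r^2B_r\varphi_{jl}|+2\sum_{l>j}\sup_I|B_r\varphi_{jl}|.$$

After division by $\rho_jw_j$, the last two terms have $L^2$-norm at most $C\sum_l2^{-|l-j|}e_l$. This bound is square summable in $j$, so these terms tend to zero almost everywhere.

Finally, $|\psi_j|+\rho_j|\nabla\psi_j|\le C\varphi^*(x)$ on $B(x,2L\rho_j)$, where $\varphi^*$ is the Hardy–Littlewood maximal function. Since $\partial_rB_r=2\pi rS_r$, the first term is at most $Cw_j^2\varphi^*(x)$. This is $o(\rho_jw_j)$ almost everywhere. □

PROOF OF THEOREM 2. The two assertions on $c_n(x)=\Psi_n(1)$ are contained in the proof of Theorem 1, with $q=\infty$.

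For (4), note that $f$ and $mf$ are in $L^2$. Put $\rho_j=a_{4^j}^{1/2}$, so that $\rho_j/w_j=k_{4^j}^{1/2}\to\infty$. Take a Lebesgue point $x$ with $f(x)>0$ at which (12) holds for $f$ and Lemma 5 holds for $f$ and $mf$. The conclusion of the lemma then also holds at $x$ for $\varphi=(m-m(x))f$.

Let $r_n(z)=F^{-1}(a(1+zk^{-1/2}))$. By (12), $F'(r)=2\pi rf(x)(1+o(1))$. Hence, uniformly for bounded $z$,

$$r_n(0)\sim(a/\pi f(x))^{1/2},\qquad r_n(z)-r_n(0)=(z+o(1))(4\pi nf(x))^{-1/2}.$$

Furthermore,

$$\Psi_n(z)=nk^{-1/2}[B_{r_n(z)}\varphi(x)-B_{r_n(0)}\varphi(x)].$$

For $4^j\le n<4^{j+1}$, the numbers $r_n(0)$, $n^{-1/2}$ and $k^{1/2}/n$ are of exact order $\rho_j$, $w_j$ and $\rho_jw_j$, by (11). So on each bounded interval Lemma 5 gives $\Psi_n(z)=\gamma_n(z+o(1))+o(1)$ for some numbers $\gamma_n$. Comparison with $z=1$ shows that

$$\Psi_n(z)=c_n(x)z+o(1+|c_n(x)|)\quad\text{uniformly for bounded }z.\tag{14}$$

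By (10), the left side of (4) equals $(N_n+c_nZ_n)/(\sigma^2(x)+c_n^2)^{1/2}+o_{\mathbb P}(1)$. The coefficients of $N_n$ and $Z_n$ are bounded. Along any subsequence on which they converge, the limit is $N(0,1)$ by Lemma 3. □

PROOF OF THE COROLLARY. For $d\ge3$ we have $\Psi_n\to0$, so (4) and (14) hold for all $d\ge2$. It suffices to show that $\hat\sigma_n^2\to\sigma^2(x)$ in probability and that $\hat c_n=c_n+o_{\mathbb P}(1+|c_n|)$.

By Lemmas 1 and 2, $k^{-1}\sum_{i\le k}[m(X_{(i)})-m(x)]^2\to0$ and $m_n(x)\to m(x)$ in probability. The average $k^{-1}\sum_{i\le k}\varepsilon_{(i)}^21_{\{|\varepsilon_{(i)}|\le b\}}$ differs from its conditional mean given $\mathscr F$ by $o_{\mathbb P}(1)$. Apply Lemma 1 to $|\sigma^2-\sigma^2(x)|$ and to $\sigma_b^2$, and let $b\to\infty$. This gives the first claim.

For the second, condition on $U_{(k)}=t$ and $U_{(k+\ell+1)}=t'$. The $\ell$ observations in between form a sample conditioned on $t<U<t'$. Write $t=a(1+zk^{-1/2})$, and define $z'$ likewise. Then $z=O_{\mathbb P}(1)$ and $z'-z\to1$ in probability. By (14), the average of the $\ell$ values $Y_{(i)}-m(x)$ has conditional mean

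$$[\Psi_n(z')-\Psi_n(z)]/(z'-z)=c_n+o_{\mathbb P}(1+|c_n|).$$

Its conditional variance is at most $[\Gamma(t')-\Gamma(t)]/[\ell(t'-t)]$, where

$$\Gamma(t)=\mathbb E\big([Y-m(x)]^21_{\{U\le t\}}\big)=(\sigma^2(x)+o(1))t.$$

The numerator is $o_{\mathbb P}(a)$ and the denominator is $a(1+o_{\mathbb P}(1))$. □

For the maximum norm we use a category argument, of the kind applied to divergence problems by del Junco and Rosenblatt (1979). Now put $r_n(z)=\frac12[a(1+zk^{-1/2})]^{1/d}$, and extend functions on $(0,1)$ periodically.

**LEMMA 6.** *Let $J$ be $\mathbb R$ or a compact interval. There is a $J$-valued $h\in L^2(0,1)$ such that, for almost all $s$, every $L\ge1$ and every continuous $\vartheta:\mathbb R\to J$,*

$$\liminf_{n\to\infty}\int_{-L}^L\big\{|h(s+r_n(z))-\vartheta(z)|+|h(s-r_n(z))-h(s)|\big\}\,dz=0 .$$

PROOF. Denote the integral by $E_n(h,s)$. The $J$-valued functions form a closed subset $\mathscr H$ of $L^2(0,1)$. Fix $L$, $\vartheta$, $\delta>0$ and a large $n_0$. Let $\mathscr O$ consist of those $h\in\mathscr H$ for which $\{s\in(0,1):\inf_{n\ge n_0}E_n(h,s)<\delta\}$ has measure greater than $1-\delta$. Only countably many choices of $L,\vartheta,\delta,n_0$ are needed. By Baire's theorem it is therefore enough to show that $\mathscr O$ is open and dense.

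If $h_i\to h$ in $L^2$ and almost everywhere, then $E_n(h_i,s)\to E_n(h,s)$ for each $n$ and almost all $s$. Fatou's lemma shows that the complement of $\mathscr O$ is closed.

For density, let $h_0\in\mathscr H$ be continuous and periodic. Fix $M>8L$. For a large index $\nu$, put $r=r_\nu(0)$ and $w=r/(dk_\nu^{1/2})$. On $(0,1)$ define

$$h(y+zw)=\vartheta(z)\quad\text{for }y\in Mw\mathbb Z,\ |z|\le2L,$$

and $h=h_0$ elsewhere. Then $\|h-h_0\|_2^2=O(1/M)$.

Given $s\in(2r,1-2r)$, take the point $y\in Mw\mathbb Z$ in $(s+r-2Mw,\,s+r-Mw]$. Let $n>\nu$ be the first index with $s+r_n(0)\le y$. As $\nu\to\infty$, (11) gives successively $r_n(0)/r\to1$, $k_n/k_\nu\to1$ and $s+r_n(0)=y+O(r/k_\nu)=y+o(w)$. Thus, uniformly in $s$ and $|z|\le L$,

$$s+r_n(z)=y+(z+o(1))w,\qquad s-r_n(z)=2s-y-(z+o(1))w .$$

The first relation shows that $h(s+r_n(z))\to\vartheta(z)$. If neither $s$ nor $2s$ is within $4Lw$ of $Mw\mathbb Z$, then $h=h_0$ at both $s$ and $s-r_n(z)$. So $E_n(h,s)\to0$ uniformly over these $s$. The excluded $s$ have measure $O(1/M)+o(1)$. Hence $h\in\mathscr O$ if first $M$ and then $\nu$ are taken large. □

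PROOF OF THEOREM 3. Let $m(y)=h(y_1)$, with $h$ from Lemma 6. Given $\|X-x\|=r$, with $r$ small, $X$ is uniform on the surface of a cube. Its first coordinate takes each of the values $x_1\pm r$ with probability $1/(2d)$, and is otherwise uniform on $(x_1-r,x_1+r)$. So for almost all $x$,

$$g((2r)^d)=(2d)^{-1}[h(x_1+r)+h(x_1-r)-2h(x_1)]+o(1).$$

By Lemma 6 and a diagonal argument, for every continuous $\vartheta:\mathbb R\to J$ some subsequence of $\Psi_n$ converges uniformly on bounded sets to

$$\psi(z)=(2d)^{-1}\int_0^z[\vartheta(\zeta)-h(x_1)]\,d\zeta .$$

By Lemma 3, the law of $N+\psi(Z)$ is then a limit law.

For (i), take $J=\mathbb R$. Then $\psi$ is an arbitrary $C^1$ function with $\psi(0)=0$. Every distribution is that of a Borel function of $Z$, and such a variable is a limit in probability of variables $\psi(Z)$. The set of limit laws is weakly closed, so it contains every $N(0,1)*\nu$. By (9) and (10) it contains nothing else.

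For (ii), take $J=[\frac14,\frac34]$ and $\mathbb P(Y=1\mid X)=m(X)$. Choose $\vartheta$ equal to $h(x_1)$ on $(-\infty,0]$ and different from it on $(0,\infty)$. Then $\psi(Z)$ has an atom of mass $\frac12$. By Cramér's decomposition theorem, the nondegenerate variable $N+\psi(Z)$ is not normal. The convergence of types theorem completes the proof. □

We return to general weights, with $k\le n/16$. Write $\delta_i=v_i-v_{i+1}$, and let $b(i;N,u)$ denote the binomial probabilities. The density of $U_{(i)}$ is $p_i(u)=nb(i-1;n-1,u)$. For $1\le i\le N/2$,

$$c\,i^{-1/2}\exp\Big\{-\frac{(i-Nu)^2}{Nu(1-u)}\Big\}\le b(i;N,u)\le C\,i^{-1/2}\exp\{-(\sqrt i-\sqrt{Nu})^2\}.\tag{15}$$

Indeed, $b(i;N,u)=b(i;N,i/N)e^{-N\,\mathrm{KL}}$, where KL is the Kullback–Leibler divergence between the Bernoulli laws with parameters $i/N$ and $u$. The first factor is of order $i^{-1/2}$ by Stirling's formula, and KL lies between the squared Hellinger distance and the $\chi^2$-divergence.

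For any $g$ on $(0,1)$, put $\|g\|_*^2=\sup_tt^{-1}\int_0^tg^2$. Then

$$\int_0^1g^2\omega\le\|g\|_*^2\int_0^1\omega\quad\text{for nonincreasing }\omega\ge0.\tag{16}$$

The next lemma plays the part that the variance inequality of Hájek (1968) plays for rank statistics.

**LEMMA 7.** $\operatorname{Var}T_n(g)\le C(s_n^2+D_n^2)\|g\|_*^2$, *with an absolute constant $C$.*

PROOF. The Efron–Stein inequality states that $\operatorname{Var}T\le\sum_i\mathbb E(T-T^{(i)})^2$ whenever $T^{(i)}$ does not depend on the $i$th observation (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Delete one observation at a time and keep the weights. This gives

$$\operatorname{Var}T_n(g)\le\sum_r\mathbb E\Big[v_rg(U_{(r)})-\sum_{i\ge r}\delta_ig(U_{(i+1)})\Big]^2.\tag{17}$$

Let $\beta_j^2$ be the maximum of $\mathbb Eg^2(U_{(i+1)})$ over $j^2\le i<(j+1)^2$, $i\le k$, with $\beta_j=0$ if there is no such $i$. By Lemma 1 and Minkowski's inequality, (17) is at most

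$$2s_n^2\|g\|_*^2+2\sum_j(2j+1)\Big(\sum_{l\ge j}\Delta_l\beta_l\Big)^2 .$$

With $y=((n-1)u)^{1/2}$, (15) gives $p_{i+1}(u)\le Cnj^{-1}e^{-(y-j)^2/2}$ for the $i$ occurring in $\beta_j$. By (16),

$$\sum_{j\le J}j\beta_j^2\le Cn\int_0^1g^2(u)e^{-(y-J)_+^2/2}\,du\le CJ^2\|g\|_*^2 .$$

Summing over dyadic ranges, we get $\sum_{l\ge j}l^{-2}\beta_l^2\le C\|g\|_*^2/j$. Hence, by the Cauchy–Schwarz inequality,

$$(2j+1)\Big(\sum_{l\ge j}\Delta_l\beta_l\Big)^2\le C\|g\|_*^2\sum_{l\ge j}l^2\Delta_l^2 .$$

Summation over $j$ proves the lemma. □

To see that the term $D_n^2$ is needed, put $K_n=\sum v_ip_i$. Jensen's inequality gives $\int K_n^2\le ns_n^2$, and differentiation gives

$$-K_n'(u)=\sum_i\delta_i\frac{i(n-i)}{u(1-u)}\,b(i;n,u)\ge0 .$$

By (15), $|K_n'(u)|\ge cn^2\Delta_j/j$ for $j^2\le nu\le(j+1)^2$ and $j^2\le k$. Therefore

$$n^{-1}\int_{j^2/n}^{(j+1)^2/n}u^2K_n'(u)^2\,du\ge cj^3\Delta_j^2 .\tag{18}$$

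Let $t_l=2^{-l}$, $I_l=(t_l,2t_l)$ and $\mathscr L_n=\{l:1/(2n)<t_l\le4k/n\}$. Up to endpoints, the $I_l$ with $l\in\mathscr L_n$ cover the intervals in (18). Put $\alpha_l^2=n^{-1}t_l^2\int_{I_l}K_n'^2$, and let $g_l$ be the positive multiple of $|K_n'|1_{I_l}$ with $\int g_l^2=t_l$. Let $T_n'$ denote $T_n$ computed from an independent sample.

**LEMMA 8.** *For each $c_0>0$ there is $\delta>0$ with the following property. Suppose that $s_n\le\delta D_n$, and that $\mathscr L\subset\mathscr L_n$ satisfies $\alpha^2\equiv\sum_{l\in\mathscr L}\alpha_l^2\ge c_0D_n^2$. If $g\ge0$, $\|g\|_*\le2$ and $g=g_l$ on $I_l$ for all $l\in\mathscr L$, then*

$$\mathbb P(|T_n(g)-T_n'(g)|>\delta D_n)\ge\delta .$$

PROOF. Define

$$\zeta(u)=\sum_{l\in\mathscr L}\frac{\alpha_l}{\alpha}(nt_l)^{-1/2}(1_{\{u\le t_l\}}-t_l),\qquad\Xi(u)=\int_0^u\zeta,\qquad W=\sum_{i=1}^n\zeta(U_i).$$

Then $|\zeta|\le C$ and $n\int\zeta^2\le\alpha^{-2}\sum_{l,l'}\alpha_l\alpha_{l'}2^{-|l-l'|/2}\le C$. Hence $\mathbb EW=0$ and $\mathbb EW^4\le C$.

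If the $U_i$ had density $1+\lambda\zeta$, the mean of $T_n(g)$ would be $\int g(u)K_n(u+\lambda\Xi(u))(1+\lambda\zeta(u))\,du$. Differentiating at $\lambda=0$, we find

$$\mathbb E[T_n(g)W]=\int gK_n\zeta-\int g|K_n'|\,\Xi .$$

By (16) and the Cauchy–Schwarz inequality, the first integral is at most $Cs_n$ in modulus. The second integrand is nonnegative. For $l\in\mathscr L$ we have $\Xi\ge(\alpha_l/2\alpha)(t_l/n)^{1/2}$ on $I_l$, while $\int_{I_l}g|K_n'|=\alpha_l(n/t_l)^{1/2}$. So the second integral is at least $\alpha/2$.

Put $A=[T_n(g)-T_n'(g)]/D_n$. For small $\delta$ we have shown that $|\mathbb E(AW)|\ge c_0^{1/2}/4$, and Lemma 7 gives $\mathbb EA^2\le C$. By Hölder's inequality,

$$c_0^{1/2}/4\le C\delta+C\,\mathbb P(|A|>\delta)^{1/4}.$$

The assertion follows if $\delta$ is small enough. □

PROOF OF THEOREM 4. (i) By Lemma 2 we need only show that $\operatorname{Var}T_n(g)=o(s_n^2)$. Split $g$ at a point $t$. By (8), $\|g1_{(0,t)}\|_*\to0$ as $t\to0$, so Lemma 7 and (5) take care of the first part. For fixed $t$,

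$$\mathbb ET_n^2(g1_{[t,1)})\le v_1^2\,kn\,\mathbb P(\operatorname{Bin}(n-1,t)<k)\int g^2=o(s_n^2),$$

since the probability is exponentially small in $n$.

In both (ii) and (iii), first let $Y$ be a random sign independent of $X$. Then $\prod_i|\cos(tv_i/s_n)|\to e^{-t^2/2}$ for all $t$. If $v_1/s_n\to c>0$ along a subsequence, this fails at $t=\pi/(2c)$. So $v_{n1}=o(s_n)$. By (9), a limit $N(0,\sigma^2(x))$ with any centering constants now forces

$$\Lambda_ng\equiv s_n^{-1}[T_n(g)-T_n'(g)]\to0\quad\text{in probability.}\tag{19}$$

Suppose that $D_n/s_n\to\infty$ along a subsequence, to which we restrict $n$. We use the Banach–Steinhaus theorem in the following form (Rudin, 1991, Theorem 2.6). A pointwise convergent sequence of continuous linear maps from a Banach space into a topological vector space is equicontinuous. Our target space carries the topology of convergence in probability.

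(ii) Let $\mathscr G$ be the Banach space of all $g\in L^2(0,1)$ with $t^{-1}\int_0^tg^2\to0$, under the norm $\|\cdot\|_*$. Take $X$ uniform on the unit ball, $x=0$ and $Y=g(\|X\|^d)+\xi$, with $m(0)=0$. Then $x$ is a Lebesgue point and $U=\|X\|^d$. So (19) holds for every $g\in\mathscr G$. Each $\Lambda_n$ is continuous, since $\mathbb E|T_n(g)|\le n\|g\|_*$.

The functions $g^{(n)}=\sum_{l\in\mathscr L_n}g_l$ belong to $\mathscr G$ and satisfy $\|g^{(n)}\|_*^2\le2$. By equicontinuity, $(s_n/D_n)\Lambda_ng^{(n)}\to0$ in probability. But (18) gives $\sum_{l\in\mathscr L_n}\alpha_l^2\ge cD_n^2$, and this contradicts Lemma 8.

(iii) By (7) and (18), the sum of $\alpha_l^2$ over those $l\in\mathscr L_n$ with $2t_l>\eta k/n$ is at least $cD_n^2$. The number of such $l$ is bounded. So there is a single $l=l_n$ with $\alpha_l^2\ge c_0D_n^2$.

Let $\mu$ be the middle-thirds Cantor distribution on a coordinate axis, and let $x$ be in its support. The intervals of generation $i$ have mass $t_i$ and length $3^{-i}$, and are at least $3^{-i}$ apart. Hence, up to null sets, $\{U\le t_i\}$ is the interval of generation $i$ containing $x$, and $\{U\in I_i\}$ is its sibling. On the sibling, $U=u_i(X)$, where $u_i(y)$ is $t_i$ plus the mass between $y$ and the gap separating the pair. The function $u_i$ does not depend on $x$.

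For $h\in L^2(\mu)$, take $Y=h(X)+\xi$ and put $g_x(u)=\mathbb E(h(X)\mid U=u)$. Since $X$ is a function of $U$, we have $T_n(g_x)=\sum v_ih(X_{(i)})$. Thus $h\mapsto\Lambda_ng_x$ is a continuous linear map from $L^2(\mu)$ into the measurable functions of $x$ and the two samples. Constants cancel in $\Lambda_n$. So by (19) and the hypothesis, these maps tend to zero in $\mu\otimes\mathbb P$-probability for every $h$.

Now take $h=g_l\circ u_l$. Then $\int h^2d\mu=1$, and for every $x$ we have $g_x\ge0$ and $g_x=g_l$ on $I_l$. Moreover, $\|g_x\|_*^2$ is at most twice the supremum of the $\mu$-means of $h^2$ over the Cantor intervals containing $x$. By Doob's maximal inequality, $\|g_x\|_*\le2$ on a set of $\mu$-measure at least $\frac12$. Lemma 8 gives

$$(\mu\otimes\mathbb P)\big((s_n/D_n)|\Lambda_ng_x|>\delta\big)\ge\delta/2,$$

which again contradicts equicontinuity. □

REMARK 1. Like Stute's theorem, these results concern the fluctuation around a nonrandom center. Around the conditional mean given the $X$-sample, the limit is normal at every Lebesgue point as soon as $v_{n1}=o(s_n)$, by Lemma 2. To center at $m(x)$ one needs a bias condition. If the means of $m$ over the balls around a Lebesgue point $x$ of mass at most $2k/n$ are uniformly $m(x)+o(k^{-1/2})$, then $\Psi_n\to0$, and (1) holds with $m(x)$ in place of $\bar m_n(x)$, in every dimension. The effects in Theorems 1–3 therefore belong to the case where this condition fails. We have exhibited them along subsequences which depend on $x$.

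REMARK 2. For the Euclidean norm and the distributions in Theorem 1 which satisfy (3), the condition $D_n=O(s_n)$ is not needed for (6). Indeed, (17) gives $\operatorname{Var}T_n(g)\le4s_n^2\sup g^2$. Since $g(u)\to0$ as $u\to0$ for $\mu$-almost all $x$, this bound can replace Lemma 7 in the proof of Theorem 4(i).

REMARK 3. Two problems remain open. We do not know the exact condition for almost everywhere normality when the weights violate (7). Nor do we have a classification of all norms. Lemma 3 reduces the latter to a differentiation problem for thin shells around the dilates of the unit sphere.
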